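# The Privacy Limit of Class-Balanced Client Sampling for Federated Learning under Random Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-balanced sampling methods such as Fed-CBS use cryptography to hide the clients' label distributions, but the server still sees who is selected. We study how much balance is compatible with differential privacy of this participation log. Suppose that $N$ equal-size clients each hold one of $B$ classes, drawn independently and uniformly. In each of $K$ rounds, $M$ clients are selected from a fresh uniformly random set of $A\le N/2$ available ones. Let $s=\log(N/M)/\log(N/A)$. We prove that a mechanism with a client-level $\varepsilon$-private log can reduce the average expected quadratic class-imbalance, relative to uniform sampling, by a factor of at most
$$O\Big(1+\frac{\cosh\varepsilon-1}{B}\,\min\{M,\ s(1+N/K)\}\Big).$$
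This holds even for a trusted selector with unlimited computation. For $\varepsilon\le1$ and $K\ge N$, we construct a mechanism that attains the bound up to an absolute constant. For every $\varepsilon$, if $K\ge N$, $B\mid M$ and $A\ge2M$, randomized response comes within a factor $O(s)$ of the optimal relative imbalance, up to an additive $MBe^{-A/(8B)}$.

## 1 Introduction

In federated learning (FL), a server trains a model with a few clients per round, chosen among those that happen to be available. When local data are label-skewed, the pooled data of a random selection are class-imbalanced. Zhang et al. (2023) measure this by the *Quadratic Class-Imbalance Degree* (QCID) and give a convergence bound that improves as $\mathbb E[\mathrm{QCID}]$ falls. Their sampler, Fed-CBS, seeks a small QCID, and they propose homomorphic encryption or trusted hardware to keep the label distributions from the server.

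These tools protect the input of the selection. Its output must reach the server, which has to contact the selected clients, and every balanced selection is an approximate linear equation in their labels. We therefore ask how far *any* mechanism can lower QCID while its selections remain private.

Our contributions concern uniformly random availability of at most half the clients. Unless stated otherwise, clients have equal size and one uniformly random class each.

- We prove a lower bound for every privacy budget and every number of rounds (Theorem 4.1). It extends to approximate privacy with small $\delta$. For pure privacy with $\varepsilon\le1$, it also covers every nondegenerate class-symmetric label prior, including Dirichlet priors.
- We design a certified-group mechanism that matches the bound for $\varepsilon\le1$ and $K\ge N$ (Theorem 3.2). The optimal reduction factor is then $\Theta(1+\varepsilon^2\min\{M,s\}/B)$. For a single round with $A\ge3M$ it is $\Theta(1+\varepsilon^2M/B)$, so long training replaces $M$ by a logarithm.
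- We compare the bound with randomized response, determine the optimum for $K\le N$ up to logarithms under approximate privacy, and find the exact limit $1-A/N$ in a strong-privacy regime. Corollary 4.2 gives the parameter ranges.

## 2 Preliminary and Related Work

Client $n\in[N]$ has a **local label distribution** $\alpha_n$ on $B\ge2$ classes. All clients hold the same number of samples. In round $k\in[K]$, a **mechanism** selects an $M$-subset $\mathcal M_k$ of the available set $\mathcal A_k$. The **participation log** is $T=(\mathcal M_1,\dots,\mathcal M_K)$.

A mechanism is **$(\varepsilon,\delta)$-private** (Dwork & Roth, 2014) if
$$P(T\in E\mid\alpha)\le e^\varepsilon P(T\in E\mid\alpha')+\delta$$
for all events $E$ and all assignments $\alpha,\alpha'$ that differ in one client. The probability includes the randomness of availability. We take $\varepsilon>0$ and say $\varepsilon$-private when $\delta=0$.

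**Assumption 2.1 (Random Availability).** We have $1\le M\le A\le N/2$. The sets $\mathcal A_k$ are independent uniform $A$-subsets of $[N]$, independent of the labels.

**Assumption 2.2 (One-Class Clients).** We have $\alpha_n=e_{y_n}$, where the $y_n$ are independent and uniform on $[B]$.

Both assumptions are in force unless stated otherwise. Random availability and one-class clients both appear in the experiments of Zhang et al. (2023). Our lower bound lets the mechanism see all labels and all future available sets, and hides availability from the server. Our constructions are online and stay private if availability is published.

### 2.1 Pitfall of Hiding Only the Inputs

Take $B=M=2$. A perfectly balanced round announces that two clients hold different classes. Once the selected pairs form a connected graph, the server knows every label up to a swap of the class names, however the pairs were computed.

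A selector could limit the leak by choosing one set privately and using it forever. Random availability prevents this, because large sets are rarely available twice. Write
$$\rho=\frac AN,\qquad s=\frac{\log(N/M)}{\log(1/\rho)}\ge1 .$$
Then $(N/M)\rho^s=1$. Thus $s$ is roughly the largest group size at which one of $N/M$ fixed groups is likely to be fully available.

### 2.2 Related Work

Duan et al. (2019), Yang et al. (2020) and Zhang et al. (2023) select clients to reduce class-imbalance. The privacy theorem of Zhang et al. (Theorem 3.2 there) says that a Gram matrix does not determine the label distributions uniquely. It makes no claim about the log. FedEntOpt (2024) selects clients from label counts perturbed by Laplace noise. We know of no earlier lower bound on the imbalance of private multi-round selection.

So et al. (2023) show that aggregates from many rounds can expose individual models, and they prevent this with batches of clients that always participate together. Our certified groups borrow this batching idea. Bun et al. (2020) observe that data-dependent sampling designs can leak information.

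The closest privacy model is that of Manurangsi & Suksompong (2025) and Dupré la Tour (2026), where one balanced partition is published privately. Like Dupré la Tour's lower bound, ours starts from the posterior of one input given the output and all other inputs. That setting has neither repeated selection nor availability.

Lower bounds for private linear queries (Dinur & Nissim, 2003; Nikolov et al., 2013) concern queries that are fixed independently of the data. Here the mechanism chooses its own queries after seeing the data, so we need a bound that holds for all feasible logs at once. We obtain it with Grothendieck's inequality, as used by Srebro & Shraibman (2005), Maurey's sampling argument (Pisier, 1981), and an offset process in the spirit of Liang et al. (2015).

## 3 Methodology

We first normalize the imbalance measure and then give three private mechanisms. The proofs are in Appendix A. Implied constants are absolute unless parameters are declared fixed.

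### 3.1 Class-Imbalance Measure

Let $u$ be the uniform distribution on the classes, and put
$$v=\mathbb E\|\alpha_n-u\|^2,\qquad z_n=\frac{\alpha_n-u}{\sqrt v},\qquad z(S)=\sum_{n\in S}z_n .$$
Under Assumption 2.2, $v=1-1/B$ and $\|z_n\|=1$. The measure of Zhang et al. is
$$\mathrm{QCID}(\mathcal M)=\Big\|\frac1M\sum_{n\in\mathcal M}\alpha_n-u\Big\|^2=\frac{v}{M^2}\|z(\mathcal M)\|^2 .$$
Uniform sampling has expected QCID $v/M$. Dividing by this value gives the **relative imbalance**
$$R=\frac1{KM}\sum_{k=1}^K\mathbb E\|z(\mathcal M_k)\|^2 .$$
Our bounds use two further quantities:
$$\eta=\frac{\cosh\varepsilon-1}{B},\qquad h=\min\{M,\ s(1+N/K)\}.$$
For $\varepsilon\le1$ we have $\eta=\Theta(\varepsilon^2/B)$.

### 3.2 Sampling from Randomized Reports

Our baseline is randomized response (Warner, 1965), which needs no trusted party. Each client reports once. It sends its true class with probability $\theta=(e^\varepsilon-1)/(e^\varepsilon-1+B)$, and a uniform class otherwise. In each round the server takes $M/B$ available clients from each reported class. If this is impossible, it takes any $M$ available clients.

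**Theorem 3.1 (Randomized Response).** If $B\mid M$ and $A\ge2M$, this mechanism is $\varepsilon$-private for every $K$, and
$$R\le\frac2{1+\eta}+MBe^{-A/(8B)} .$$

With truthful reports only the second term remains. So without privacy, almost perfect balance is possible once $A$ is a large multiple of $B\log(MB)$.

### 3.3 A Certified-Group Sampling Mechanism

A trusted selector can gain more by testing groups for balance. Suppose $j=\lfloor\min\{M,s\}/10\rfloor\ge1$, and let $n_b(G)$ count the clients of class $b$ in a set $G$.

**Algorithm 1 (Certified groups).**

1. Write $M=m_1+\dots+m_g$ with $g=\lceil M/j\rceil$ and $1\le m_i\le j$.
2. For each type $i\le g$, fix $\lfloor N/M\rfloor$ groups of size $m_i$. All groups are disjoint and chosen without looking at the labels.
3. Once, before training, *certify* each group $G$ independently with probability
$$w(G)=\tfrac12\exp\Big(-\frac\varepsilon2\sum_b\Big|n_b(G)-\frac{|G|}B\Big|\Big).$$
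4. In each round and for each type, select the first group that is certified and fully available, if there is one. Fill any remaining places with the first unselected available clients.

**Theorem 3.2 (Long Runs).** Let $\varepsilon\le1$. For every $K$, either Algorithm 1 or uniform sampling is an $\varepsilon$-private mechanism with
$$R=O\Big(\frac1{1+\varepsilon^2\min\{M,s\}/B}\Big).$$

### 3.4 Short Training Runs

When there are few rounds, the selector can afford a fresh private choice in each.

**Theorem 3.3 (Short Runs).** Let $\varepsilon\le1$ and $A\ge3M$. For $K=1$, some $\varepsilon$-private mechanism has $R=O(B/(\varepsilon^2M))$. For every $K$ and $0<\delta\le1/4$, some $(\varepsilon,\delta)$-private mechanism has
$$R=O\Big(\frac{B\log^2(1/\delta)}{\varepsilon^2}\Big(\frac1M+\frac KN\Big)\Big).$$

## 4 Lower Bound Analysis

**Theorem 4.1 (Limit of Private Class-Imbalance Reduction).** There is an absolute constant $c>0$ such that the following hold.

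**(a)** Every $\varepsilon$-private mechanism satisfies
$$R\ge\tau\big(1-\rho-17(\tau\eta h)^{1/5}\big)\quad\text{for all }\tau\in(0,1].\tag{1}$$
In particular,
$$R\ge\frac c{1+\eta h}.\tag{2}$$

**(b)** Bound (2) holds for every $(\varepsilon,\delta)$-private mechanism with $\delta\le\min\{1,\eta\}/(4N)$.

**(c)** Let $\varepsilon\le1$. In place of Assumption 2.2, let the $\alpha_n$ be i.i.d. from any law with $v>0$ that is invariant under permutations of the classes. Then (2) holds for every $\varepsilon$-private mechanism.

The proof, in Appendix B, has two steps. First, privacy and balance together force the participation matrix $X$ to be close to $XF$ for a matrix $F$ with short columns. We build $F$ from the posterior mean of the centered Gram matrix of the labels. Second, random availability rules out such approximations for all feasible $X$ simultaneously.

Let $R^*$ be the infimum of $R$ over $\varepsilon$-private mechanisms, and $R^*_\delta$ the infimum over $(\varepsilon,\delta)$-private ones.

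**Corollary 4.2 (Optimality).**

1. Let $\varepsilon\le1$. If $K\ge N$, then
$$R^*=\Theta\Big(\frac1{1+\varepsilon^2\min\{M,s\}/B}\Big).$$
If $K=1$ and $A\ge3M$, then $R^*=\Theta\big(1/(1+\varepsilon^2M/B)\big)$.
2. Let $K\ge N$, $B\mid M$ and $A\ge2M$. For every $\varepsilon$, randomized response has $R\le O(s)R^*+MBe^{-A/(8B)}$.
3. Let $\varepsilon\le1$, $K\le N$, $A\ge3M$ and $0<\delta\le\eta/(4N)$. With $\Psi=\min\{1,\ B\varepsilon^{-2}(1/M+K/N)\}$,
$$\Omega(\Psi/s)\le R^*_\delta\le O(\Psi\log^2(1/\delta)).$$
4. Fix $B$, $\rho$ and $N/M$ with $A\ge4M$. If $K\ge N$, $\varepsilon\to0$ and $\varepsilon^2M\to\infty$, then $R^*\to1-\rho$.

These results limit every private variant of Fed-CBS in our model. For $K\ge N$, reaching relative imbalance $R$ requires
$$\cosh\varepsilon-1\ \ge\ \frac{B}{2s}\Big(\frac cR-1\Big).$$
With $\varepsilon$ and $s$ bounded, the quantity $\mathbb E[\mathrm{QCID}]$ in the convergence bound of Zhang et al. (Theorem 4.5 there) stays of order $1/M$ on average over the rounds, as for uniform sampling. Small $s$ and large $K$ are the natural regime: their main experiment has $(N,A,M,K)=(200,60,10,3000)$, so $s\approx2.5$. Our constants are not optimized, however, and give no useful numerical bound at that size.

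## 5 Conclusion

Under Assumptions 2.1 and 2.2, we determined the best class-imbalance reduction with a private participation log, up to a constant, for $\varepsilon\le1$ and $K\ge N$. A factor $O(s)$ and an additive term remain open for large $\varepsilon$, and logarithmic factors remain open for $1<K<N$. The results concern client-level privacy and QCID. They do not bound test accuracy.

## A Proof of Theorems 3.1, 3.2 and 3.3

We use two standard facts. By Chebyshev's association inequality, reweighting the law of a real variable $D$ by a nonincreasing function of $|D|$ cannot increase $\mathbb ED^2$. Also, if $S$ is a uniform $i$-subset of a fixed set $U$ of $m\ge2$ one-class clients, the variance formula for sampling without replacement gives
$$\mathbb E_S\|z(S)\|^2\le\|z(U)\|^2+\frac{i(m-i)}{m-1}.\tag{3}$$

### A.1 Proof of Theorem 3.1

The likelihood ratio of a report is at most $1+B\theta/(1-\theta)=e^\varepsilon$. The log is a post-processing of the reports, so it is $\varepsilon$-private.

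Define $\hat z_n$ from the report of client $n$ as $z_n$ is defined from its label. Given the reports and availability, the $z_n$ are independent unit vectors with means $\theta\hat z_n$. Hence
$$\mathbb E\|z(\mathcal M_k)\|^2=M(1-\theta^2)+\theta^2\,\mathbb E\|\hat z(\mathcal M_k)\|^2 .$$
The vector $\hat z(\mathcal M_k)$ has norm at most $M$. It vanishes unless some reported class has fewer than $M/B\le A/(2B)$ available clients. By Chernoff's bound, this has probability at most $Be^{-A/(8B)}$. Finally, $1-\theta^2\le2(1-\theta)\le2/(1+\eta)$. ∎

### A.2 Proof of Theorem 3.2

If $\min\{M,s\}<10$ or $\varepsilon^2\min\{M,s\}\le B$, uniform sampling suffices. Otherwise we show that Algorithm 1 is private and has $R=O(B/(\varepsilon^2j))$.

**Privacy.** Changing one label affects at most one probability $w(G)$, by a factor of at most $e^\varepsilon$. Since $w\le1/2$, the same holds for $1-w(G)$. The log is a post-processing of the certificates.

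**A certified group is balanced.** Condition on $G$ being certified. Put $r_b=n_b(G)-|G|/B$, $D=r_1-r_2$ and $W=|r_1+r_2|$. The $r_b$ are exchangeable and sum to zero, so $\mathbb Er_1r_2=-\mathbb Er_1^2/(B-1)$. It follows that
$$\mathbb EW^2\le\mathbb ED^2,\qquad \mathbb E\|z(G)\|^2=\tfrac B2\,\mathbb ED^2 .\tag{4}$$

Condition further on $r_3,\dots,r_B$. This fixes $W$ and the parity of the integer $D$. Let $Q$ be the law on all integers $x$ of that parity with weights $e^{-\varepsilon(|x|-W)_+/2}$. Since $|r_1|+|r_2|=\max\{|D|,W\}$, the law of $D$ is $Q$ reweighted by a binomial coefficient that is nonincreasing in $|x|$. Its second moment is therefore at most that of $Q$.

On $[-W,W]$, the law $Q$ is uniform on at least $W-1$ points, and this part contributes at most $(W+1)^2/3$. Outside the interval, the weights decay geometrically with ratio $e^{-\varepsilon}$ and sum to $O(1/\varepsilon)$. So the outer part has probability at most $\min\{1,O(1/(\varepsilon(W+1)))\}$ and conditional second moment $O(W^2+\varepsilon^{-2})$. Thus
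$$\mathbb E_Qx^2\le\frac{(W+1)^2}3+O\Big(\frac W\varepsilon+\frac1{\varepsilon^2}\Big)\le\frac{W^2}2+O(\varepsilon^{-2}).$$
Averaging and using (4) gives $\mathbb ED^2\le\frac12\mathbb ED^2+O(\varepsilon^{-2})$. Hence $\mathbb E\|z(G)\|^2=O(B/\varepsilon^2)$.

**A type rarely fails.** Call a group *usable* in a round if it is certified and fully available. We always have $w(G)\ge e^{-j}/2\ge\rho^{2j}/2$. Since $j\le A/2$, a group is fully available with probability at least $(\rho/2)^j\ge\rho^{2j}$.

Each type has at least $N/(2M)\ge\rho^{-10j}/2$ groups, so its expected number of usable groups is at least $2^{6j}/4$. The usability indicators of disjoint groups have nonpositive covariance, because certificates are independent and availability is sampled without replacement. By Chebyshev's inequality, a type has no usable group with probability at most $4\cdot2^{-6j}\le j^{-2}$.

**Summation.** Treat ungrouped clients as singleton groups. Given the certificates and availability, $\mathcal M_k$ is fixed, different groups have independent labels, and every $z_n$ has mean zero by symmetry. So the conditional second moments of the vectors $z(\mathcal M_k\cap G)$ add.

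The groups selected whole in the first part of step 4 contribute $O(gB/\varepsilon^2)$. Any other group contributes at most $j|\mathcal M_k\cap G|$. Each failed type leaves at most $j$ places to fill, so the other groups contribute at most $j^2$ per failed type, and at most $g$ in expectation. Since $g\le2M/j$, we obtain $R=O(B/(\varepsilon^2j))$. ∎

### A.3 Proof of Theorem 3.3

**Lemma A.1.** Let $\varepsilon\le1$. From $3m$ clients satisfying Assumption 2.2, one can choose an $m$-subset $S'$ with $\varepsilon$-privacy so that $\mathbb E\|z(S')\|^2=O(B/\varepsilon^2)$.

*Proof.* Put $\nu=m/B$ and $\kappa=\varepsilon/4$. Draw a subset $S$ of the first $2m$ clients with probability proportional to $\exp(-\kappa\sum_b|r_b|)$, where $r_b=n_b(S)-\nu$. This is an exponential mechanism (McSherry & Talwar, 2007). One label changes each weight and the normalizer by factors of at most $e^{2\kappa}$, so it is $\varepsilon$-private.

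If $|S|>m$, let $S'$ be a uniform $m$-subset of $S$. Otherwise, add the first $m-|S|$ of the last $m$ clients, whose labels are independent of the rest. Using (3) in the former case,
$$\mathbb E\|z(S')\|^2\le\mathbb E\|z(S)\|^2+\mathbb E\big||S|-m\big|\le\sum_b\mathbb E\big(2r_b^2+|r_b|\big).$$
It remains to show that $\mathbb Er_b^2=O(\kappa^{-2})$.

Let $N_b\sim\mathrm{Bin}(2m,1/B)$ count class $b$ among the first $2m$ clients, and let $H=N_b-2\nu$. Given the labels, $n_b(S)$ has weights $\binom{N_b}{i}e^{-\kappa|i-\nu|}$. The association inequality gives
$$\mathbb E[r_b^2\mid y]\le(N_b+H^2)/4 .\tag{5}$$
This settles the case $\nu<1$, so let $\nu\ge1$.

If $|H|\le\kappa\nu/4$, the binomial coefficient grows by a factor of at most $e^{\kappa/2}$ per step away from $\nu$, on either side. The weights then shrink by a factor $e^{-\kappa/2}$ or smaller per step, so $\mathbb E[r_b^2\mid y]=O(\kappa^{-2})$. By (5), the complementary event contributes at most $4\,\mathbb E[H^2(N_b+H^2)]/(\kappa\nu)^2$. This is $O(\kappa^{-2})$, because $\mathbb EH^4$ and $\mathbb EN_b^2$ are $O(\nu^2)$. ∎

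In each round, draw a uniform $3M$-subset of $\mathcal A_k$ as a pool, and apply Lemma A.1 with budget $\varepsilon_0$. This gives $R=O(B/(\varepsilon_0^2M))$. For $K=1$, take $\varepsilon_0=\varepsilon$. In general, take
$$L=\big\lceil18KM/N+\log_2(2/\delta)\big\rceil,\qquad \varepsilon_0=\frac{\varepsilon}{\sqrt{8L\log(2/\delta)}} .$$
A given client lies in $\mathrm{Bin}(K,3M/N)$ pools. By Chernoff's bound, this number exceeds $L$ with probability at most $2^{-L}\le\delta/2$.

By advanced composition (Dwork & Roth, 2014, Theorem 3.20), $L$ mechanisms that are each $\varepsilon_0$-private are jointly $(\varepsilon',\delta/2)$-private, where
$$\varepsilon'=\varepsilon_0\sqrt{2L\log(2/\delta)}+L\varepsilon_0(e^{\varepsilon_0}-1)\le\varepsilon .$$
The pools do not depend on the labels, so conditioning on them proves $(\varepsilon,\delta)$-privacy. ∎

## B Proof of Theorem 4.1 and Corollary 4.2

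Let $X\in\{0,1\}^{K\times N}$ have the indicator of $\mathcal M_k$ as its $k$-th row. Define the positive semidefinite matrix $\Sigma$ by $\Sigma_{nn'}=\mathbb E[\langle z_n,z_{n'}\rangle\mid T]$. Since $T$ determines $X$,
$$R=\frac{\mathbb E\operatorname{tr}(X\Sigma X^\top)}{KM}.\tag{6}$$
All matrix norms below are Frobenius norms.

### B.1 Privacy Constrains the Posterior Gram Matrix

**Lemma B.1.** There is an event $\mathcal E$, determined by $T$, on which $\Sigma$ is invertible and, for all $n$,
$$\Sigma_{nn}\ge\tau_0,\qquad(\Sigma^{-1})_{nn}-1/\Sigma_{nn}\le\eta' .$$
The parameters depend on the case of Theorem 4.1:

| Case | $P(\mathcal E)$ | $\tau_0$ | $\eta'$ |
|---|---|---|---|
| (a) | $1$ | $1$ | $\eta$ |
| (b) | at least $1/2$ | $1$ | $3\eta$ |
| (c) | $1$ | $1/e$ | $30\eta$ |

*Proof.* Let $\bar z_n=\mathbb E[z_n\mid\alpha_{-n},T]$, where $\alpha_{-n}$ lists the other clients' distributions. Put
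$$V_n=\mathbb E[\|z_n-\bar z_n\|^2\mid T]=\Sigma_{nn}-\mathbb E[\|\bar z_n\|^2\mid T].$$
Conditioning on $\alpha_{-n}$ shows that $x^\top\Sigma x\ge x_n^2V_n$ for every $x\in\mathbb R^N$. If all $V_n$ are positive, then $\Sigma$ is invertible, and the choice $x=\Sigma^{-1}e_n$ gives
$$(\Sigma^{-1})_{nn}\le1/V_n .\tag{7}$$

*Cases (a) and (b).* Here $\Sigma_{nn}=1$. With $p_b=P(y_n=b\mid y_{-n},T)$,
$$\|\bar z_n\|^2=\frac{\sum_{b<b'}(p_b-p_{b'})^2}{B-1},\qquad1-\|\bar z_n\|^2=\frac{2B\sum_{b<b'}p_bp_{b'}}{B-1}.$$
For $1\ge p\ge p'\ge0$,
$$p^2+p'^2-2pp'\cosh\varepsilon=(p-e^\varepsilon p')(p-e^{-\varepsilon}p')\le(p-e^\varepsilon p')_+ .$$
Therefore
$$\|\bar z_n\|^2-\eta(1-\|\bar z_n\|^2)\le\frac1{B-1}\sum_{b\ne b'}(p_b-e^\varepsilon p_{b'})_+ .$$
Let $\Delta_n$ be the conditional expectation of the right side given $T$. Then $V_n\ge(1-\Delta_n)/(1+\eta)$.

By Bayes' rule and privacy,
$$\mathbb E(p_b-e^\varepsilon p_{b'})_+=\frac1B\,\mathbb E_{y_{-n}}\sum_T\big(P(T\mid b,y_{-n})-e^\varepsilon P(T\mid b',y_{-n})\big)_+\le\frac\delta B .$$
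So $\mathbb E\Delta_n\le\delta$. In case (a), $\Delta_n=0$ and (7) gives the claim. In case (b), Markov's inequality shows that with probability at least $1/2$, every $\Delta_n$ is at most $\min\{1,\eta\}/2$. On this event,
$$(\Sigma^{-1})_{nn}-1\le\frac{\eta+\Delta_n}{1-\Delta_n}\le3\eta .$$

*Case (c).* Given $(\alpha_{-n},T)$, the law of $\alpha_n$ has a density $f$ with respect to the prior. By privacy, $l\le f\le e^\varepsilon l$ for some $l\in[e^{-\varepsilon},1]$. Hence $\Sigma_{nn}\ge1/e$, and under the prior,
$$\operatorname{Var}f\le(e^\varepsilon l-1)(1-l)\le\sinh^2(\varepsilon/2).$$
By symmetry, the prior covariance of $z_n$ is $1/(B-1)$ times the projection onto the vectors with coordinate sum zero. Since $\bar z_n$ is the prior mean of $(f-1)z_n$, Cauchy–Schwarz gives
$$\|\bar z_n\|^2\le\frac{\sinh^2(\varepsilon/2)}{B-1}\le\eta\le0.272 .$$
Thus $V_n\ge\Sigma_{nn}-\eta>0$. By (7),
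$$(\Sigma^{-1})_{nn}-\frac1{\Sigma_{nn}}\le\frac{\eta}{\Sigma_{nn}(\Sigma_{nn}-\eta)}\le30\eta .\qquad∎$$

**Lemma B.2.** Let $0<\tau\le\tau_0$. On $\mathcal E$ there is a matrix $F$, determined by $T$, whose columns have squared norm at most $\tau\eta'$ and which satisfies
$$\|X-XF\|^2\le\operatorname{tr}(X\Sigma X^\top)/\tau .$$

*Proof.* Take $F=f(\Sigma)$, where $f(x)=(1-\sqrt{x/\tau})_+$ is applied to the eigenvalues. The displayed bound follows from $(1-f(x))^2\le x/\tau$.

For $0<x\le\tau$, we have $f(x)\le1-x/\tau\le1-x/\Sigma_{nn}$ and $\tau/x\ge1$. Hence $f(x)^2\le(\tau/x)(1-x/\Sigma_{nn})^2$ for all $x>0$. Apply this to $\Sigma$ and take the $n$-th diagonal entry:
$$(F^2)_{nn}\le\tau\big((\Sigma^{-1})_{nn}-1/\Sigma_{nn}\big)\le\tau\eta' .$$
Since $F$ is symmetric, the left side is the squared norm of its $n$-th column. ∎

### B.2 Availability Prevents Such Approximations

Call $X$ *feasible* if, for every $k$, its $k$-th row indicates an $M$-subset of $\mathcal A_k$.

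**Lemma B.3.** Let $\mu>0$ and $t=(\mu h)^{1/5}$. There is a random variable $\Xi\ge0$, depending only on the available sets, with $\mathbb E\Xi\le t$ and the following property. For all feasible $X$ and all $F\in\mathbb R^{N\times N}$ whose columns have squared norm at most $\mu$,
$$\|X-XF\|^2\ge KM(1-\rho-16t-\Xi).$$

*Proof.* We may assume $t<1/16$. Write $Y=XF$. Every entry satisfies $|Y_{kn}|\le\sqrt{M\mu}$, so the entries with $X_{kn}=1$ alone give
$$\|X-Y\|^2\ge KM(1-2\sqrt{M\mu}).$$
If $M\mu\le2t^2$, this proves the lemma with $\Xi=0$.

Assume now that $M\mu>2t^2$. Since $2t^2>t^5=\mu h$, we have $h<M$, and so $h=s(1+N/K)$. Put
$$\ell=\log\frac NM\ge\log2,\qquad d=\Big\lfloor\frac{M\mu\ell}{t^2}\Big\rfloor\ge1,\qquad\Gamma=2\sqrt{M\mu},\qquad\sigma^2=\frac{\Gamma^2}d\le\frac{8t^2}\ell .$$

**Step 1: a small fixed family of matrices.** Let $r=\sigma\sqrt{2\ell}$ and $\varphi(x)=\min\{1,(x-r)_+\}$. Let $\mathcal N$ consist of all matrices
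$$\varphi\Big(\frac\Gamma d\sum_{i=1}^d\xi_i\zeta_i^\top\Big),\qquad\xi_i\in\{\pm1\}^K,\quad\zeta_i\in\{\pm1\}^N,$$
with $\varphi$ applied entrywise. This family is deterministic and contains the zero matrix. Since $(1+N/K)\ell=h\log(1/\rho)$,
$$\log|\mathcal N|\le(K+N)d\le KMt^3\log(1/\rho).\tag{8}$$

**Step 2: the family approximates $X$ almost as well as $Y$ does.** The real Grothendieck constant is less than $2$ (Krivine, 1979). In dual form, this says that any matrix of inner products between vectors of norm at most one lies in twice the convex hull of the sign matrices $\xi\zeta^\top$. Hence $Y/\Gamma$ is the mean of a random sign matrix of this form.

Let $Z$ be $\Gamma$ times the average of $d$ independent copies, and put $G=Z-Y$. Each $G_{kn}$ has mean zero and variance at most $\sigma^2$. By Hoeffding's inequality, $P(G_{kn}>x)\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$. Entrywise,
$$|X_{kn}-\varphi(Z_{kn})|\le|X_{kn}-Y_{kn}|+H_{kn},\qquad H_{kn}=\begin{cases}|G_{kn}-r|,&X_{kn}=1,\\(G_{kn}-r)_+,&X_{kn}=0.\end{cases}$$
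For the $KM$ entries of the first kind, $\mathbb EH_{kn}^2\le\sigma^2(1+2\ell)$. For the others,
$$\mathbb EH_{kn}^2\le\int_0^\infty2x\,e^{-(r+x)^2/(2\sigma^2)}\,dx\le2\sigma^2e^{-\ell}=2\sigma^2M/N .$$
Thus $\mathbb E\|H\|^2\le KM\sigma^2(3+2\ell)\le56t^2KM$. Some outcome $U=\varphi(Z)\in\mathcal N$ therefore satisfies
$$\|X-U\|\le\|X-Y\|+7.5\,t\sqrt{KM}.\tag{9}$$

**Step 3: no member of the family predicts availability.** Let $a_{kn}$ indicate that $n\in\mathcal A_k$. Set $q=\rho+t$, $\lambda=\log(q/\rho)$ and
$$\Xi=\frac1{qKM}\max_{U\in\mathcal N}\sum_{k,n}(a_{kn}-q)U_{kn}^2\ \ge0 .$$
We have $\lambda q\ge q-\rho=t$, and also $\lambda q\ge t\log(t/\rho)$. Combine these bounds with weights $1-t$ and $t$, and use $1-t+t\log t\ge0$. This gives
$$\lambda q\ge t^2\log(1/\rho).\tag{10}$$

Every set $S$ satisfies $P(S\subseteq\mathcal A_k)\le\rho^{|S|}$. So for weights $w_n\in[0,1]$, expanding the product $\prod_n(1+a_{kn}(e^{\lambda w_n}-1))$ yields
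$$\mathbb Ee^{\lambda\sum_na_{kn}w_n}\le\prod_n\big(1+\rho(e^{\lambda w_n}-1)\big)\le e^{\rho(e^\lambda-1)\sum_nw_n}\le e^{\lambda q\sum_nw_n}.$$
The last step uses $\rho(e^\lambda-1)=t\le\lambda q$. Taking $w_n=U_{kn}^2$, multiplying over the independent rounds and summing over $U$ gives $\mathbb Ee^{\lambda qKM\Xi}\le|\mathcal N|$. Jensen's inequality, (8) and (10) now give $\mathbb E\Xi\le t$.

**Step 4: conclusion.** For $x\le a$ in $\{0,1\}$ and any real $y$,
$$(x-y)^2\ge(1-q)x-(a-q)y^2/q .$$
Indeed, for $a=0$ this is an equality, and for $a=1$ the difference of the two sides is $(qx-y)^2/q$. Summing over the entries gives $\|X-U\|^2\ge KM(1-q-\Xi)$ for all feasible $X$ and all $U\in\mathcal N$. By (9),
$$\frac{\|X-Y\|^2}{KM}\ge\Big(\sqrt{(1-q-\Xi)_+}-7.5\,t\Big)_+^2\ge1-q-\Xi-15t=1-\rho-16t-\Xi .\qquad∎$$

### B.3 Proof of Theorem 4.1

Fix $0<\tau\le\tau_0$, and let $\mu=\tau\eta'$ and $t=(\mu h)^{1/5}$. Lemma B.3 holds for all pairs $(X,F)$ at once. It therefore applies to the pair from Lemma B.2, although that pair depends on availability. With (6),
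$$\frac R\tau\ \ge\ \frac{\mathbb E\big[\mathbf 1_{\mathcal E}\|X-XF\|^2\big]}{KM}\ \ge\ P(\mathcal E)(1-\rho-16t)-t .$$
In case (a), this is (1).

In all three cases, take $\tau=\min\{\tau_0,\ 72^{-5}/(\eta'h)\}$. Then $t\le1/72$, and the right side is at least $1/4-9t\ge1/8$. So $R\ge\tau/8$, which proves (2). ∎

### B.4 Proof of Corollary 4.2

For $K\ge N$, we have $h\le2\min\{M,s\}$, and $h\le M$ always holds. Part 1 follows from (2) and Theorems 3.2 and 3.3.

For part 2, bound (2) gives $R^*\ge c/(2s(1+\eta))$, and we apply Theorem 3.1.

For part 3, $K\le N$ implies $1/h\ge(1/M+K/N)/(4s)$. Theorem 4.1(b) then gives the lower bound. The better of Theorem 3.3 and uniform sampling gives the upper bound.

For part 4, we have $\eta h\to0$, so (1) with $\tau=1$ gives $\liminf R^*\ge1-\rho$. For the converse, let $m=\lceil(M+M^{2/3})/\rho\rceil$. Since $N\ge4M/\rho$, we have $3m\le N$ for large $M$. Apply Lemma A.1 once to obtain a set $S'$ of size $m$. In each round, select a uniform $M$-subset of $S'\cap\mathcal A_k$. If that set is too small, select the first $M$ available clients. This mechanism is $\varepsilon$-private by post-processing.

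By Hoeffding's inequality for sampling without replacement, the fallback has probability at most $e^{-2M^{4/3}/m}$. Otherwise, given $S'$ and the labels, $\mathcal M_k$ is a uniform $M$-subset of $S'$. By (3),
$$R\le O\Big(\frac B{\varepsilon^2M}\Big)+\frac{m-M}{m-1}+Me^{-2M^{4/3}/m}\ \longrightarrow\ 1-\rho .\qquad∎$$
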